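# Reusing Sample Paths When the Step Size Depends on the Budget

Claude

*Autonomous unpublished manuscript*

We determine how many simulation replications are needed to estimate the performance plot of robust stochastic approximation, whose step size is tuned to the budget. For budgets up to $H$ and a fixed accuracy, separate runs for each budget take order $H^2$ replications. On nonsmooth convex problems no procedure does better. On smooth convex problems the optimal order is $H^{5/4}$ with independent replications and $H$ with common random numbers. In the last case the whole plot costs a constant multiple of its final point, and the canonical Monte Carlo rate is retained.

General Terms: Simulation, Optimization, Theory

## 1. INTRODUCTION

Suppose that an algorithm for minimizing
$$g(x):=E\,G(x,\xi)$$
is allowed $t$ simulation replications and returns the solution $X(t)$. Its quality is the random variable $V(t):=g(X(t))$. A performance plot shows the mean, or another feature of the distribution of $V(t)$, as a function of $t$.

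Guo and Henderson study how to divide a total effort $T$ among the points of such a plot. They distinguish two cost structures. If the algorithm ignores its budget, one long run contains the runs for all shorter budgets. If it does not, each budget is charged separately. Their example of the second kind is the robust stochastic approximation method of Nemirovski et al. [2009], whose constant step size is proportional to $t^{-1/2}$.

We ask whether the second cost structure is unavoidable. Runs with different step sizes separate after one iteration, but they explore the same function, and an evaluator need not execute them literally. The optimality gap at budget $H$ is $O(H^{-1/2})$, so we ask for a root mean squared error of $\epsilon H^{-1/2}$ across the budgets between $H/2$ and $H$. For a fixed smoothness constant, the least worst-case effort has the following order.

| Convex problems | Independent replications | Common random numbers |
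|---|---|---|
| Smooth | between $H^{5/4}\epsilon^{-2}$ and $H^{5/4}\epsilon^{-3}$ | $H\epsilon^{-2}$ |
| Nonsmooth | $H^2\epsilon^{-2}$ | $H^2\epsilon^{-2}$ |

For comparison, one point of the plot costs order $H\epsilon^{-2}$, and estimating every point separately costs order $H^2\epsilon^{-2}$.

Performance plots and their two-level estimators are developed further by Eckman et al. [2023]. The expense of rerunning an algorithm for every budget also arises in machine learning, where Hägele et al. [2024] avoid it by changing the step-size schedule. Here the algorithm under evaluation stays fixed. Meng et al. [2026] share observations between two bandit policies that pull the same arm, nearly halving the cost of comparing them. Our runs need not have any point in common after the start. We know of no earlier bounds on the least effort needed for the plot of a budget-dependent method.

Several of our tools come from earlier work. Multilevel estimation of a parameter-dependent expectation is due to Heinrich [2001]; see also Giles [2008]. Randomized telescoping sums appear in Rhee and Glynn [2015], and differences of gradients at a common sample in Johnson and Zhang [2013]. Frikha [2016] and Paing and Jacot [2026] combine multilevel methods with stochastic approximation, with levels that index the accuracy of the simulation. Our levels index runs with different step sizes. We use the nonexpansiveness of smooth convex gradient steps as in Hardt et al. [2016]. The nonsmooth lower bound uses hidden chains of directions [Nemirovski and Yudin 1983; Woodworth and Srebro 2016], and steers the iterates with a maximum of affine functions as in Harvey et al. [2019].

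This paper makes three contributions.

— We prove a pathwise monotonicity property of stochastic approximation in its step size.

— We use it to approximate the runs for all budgets at the simulation cost of a bounded number of runs.

— We prove that this saving requires both smoothness and common random numbers, and find the optimal exponent of $H$ when either is missing.

Section 2 defines the evaluation problem, and Section 3 compares runs with different step sizes. Section 4 treats the mean, Section 5 treats the distribution function and quantiles, and Section 6 summarizes. Proofs are sketched in the text and given in full in Appendix A.

## 2. FRAMEWORK

A problem consists of a dimension $d$, a starting point $x_0\in\mathbb R^d$ and a random function $G$. One replication at $x$ returns $G(x,\xi)$ and a subgradient $\nabla G(x,\xi)$, selected by a fixed rule. With $|\cdot|$ the Euclidean norm, consider the following conditions.

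**A1.** $G(\cdot,\xi)$ is convex on $\mathbb R^d$ and has Lipschitz constant $M(\xi)$, where $EM^4\le1$.

**A2.** $\operatorname{Var}G(x_0,\xi)\le1$, and $g$ attains its minimum $g^*$ at a point $x^*$ with $|x^*-x_0|\le1$.

**A3.** $\nabla G(\cdot,\xi)$ is $L$-Lipschitz.

Let $\mathcal P_L$ be the class of problems, in all dimensions, satisfying A1–A3. Let $\mathcal P_\infty$ be the class satisfying A1–A2.

The unit constants are only a normalization. Replacing $G$ by $\sigma^2G(\cdot/\sigma,\xi)$ and $x_0$ by $\sigma x_0$ multiplies $M$, $|x^*-x_0|$ and the iterates below by $\sigma$. It multiplies function values by $\sigma^2$ and leaves $L$ unchanged. In lower bounds we may therefore verify A1–A2 with any universal constants.

Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$, and write $G_j=G(\cdot,\xi_j)$ and $M_j=M(\xi_j)$. The path $x(\eta)$ with step size $\eta$ starts at $x_0$ and follows
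$$x_{j+1}=x_j-\eta\nabla G_j(x_j).$$
With budget $t$, the algorithm uses the path $x^t:=x(t^{-1/2})$ and returns
$$X(t):=\frac1t\sum_{j=0}^{t-1}x^t_j .$$
Put $\mu(t):=EV(t)$.

Let $H$ be a power of two, let $h:=H^{-1/2}$, and let $\mathcal T:=\{H/2+1,\dots,H\}$. We write $\operatorname{avg}_t$ for the average over $\mathcal T$. A plot over all budgets up to $H$ is assembled from such ranges, whose costs decrease geometrically.

An *evaluator* knows $d$, $x_0$ and $L$. It performs at most $T$ replications at adaptively and possibly randomly chosen points, and reports estimates $\hat\mu(t)$ for $t\in\mathcal T$. With *independent replications*, every replication uses a fresh, unobserved $\xi$. With *common random numbers*, the evaluator may also reuse an earlier $\xi$ at a new point. As in Guo and Henderson, only replications are charged.

**Definition 2.1.** The risk of an evaluator is the normalized sum of mean squared errors
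$$H\operatorname{avg}_t E\big(\hat\mu(t)-\mu(t)\big)^2 .\tag{1}$$
Let $T_{\rm ind}(L)$ and $T_{\rm crn}(L)$ be the least $T$ for which risk at most $\epsilon^2$ can be guaranteed on $\mathcal P_L$, with independent replications and common random numbers respectively.

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm. We assume $H\ge H_0$ and $\epsilon\le\epsilon_0$ for suitable universal constants. When $L$ is finite we assume $1\le L\le\sqrt H/4$.

**Lemma 2.2.** *Assume A1–A2. For $h\le\eta\le\sqrt2h$, the path $x=x(\eta)$ satisfies*
$$\Big\|\max_{j\le H}|x_j-x^*|\Big\|_4\le C,\qquad \Big\|\max_{J\le H}\Big|\sum_{j<J}\big(G_j(x_j)-G_j(x^*)\big)\Big|\Big\|_2\le \frac Ch .$$
*Moreover, $\|V(t)-g^*\|_2\le Ch$ for every $t\in\mathcal T$.*

**Proposition 2.3.** *For a single $t\in\mathcal T$, mean squared error $\epsilon^2/H$ is attained on $\mathcal P_\infty$ with $CH\epsilon^{-2}$ independent replications. At least $H\epsilon^{-2}$ replications are necessary, even on $\mathcal P_L$ with common random numbers. The same lower bound holds for $T_{\rm crn}(L)$.*

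## 3. DEPENDENCE ON THE STEP SIZE

In this section A1–A3 hold. All paths use the same $\xi_0,\xi_1,\dots$ and are continued for $H$ steps. Define
$$\Phi_J(\eta):=\sum_{j<J}\big[G_j(x_j(\eta))-\eta M_j^2\big].$$

**Lemma 3.1.** *Let $0<\eta<\eta'\le 1/(2L)$. Put $u_j=x_j(\eta')-x_j(\eta)$ and $d_j=\nabla G_j(x_j(\eta'))-\nabla G_j(x_j(\eta))$. Then, for every $J$ and every realization,*
$$|u_J|^2+\frac\eta L\sum_{j<J}|d_j|^2\le2(\eta'-\eta)\big[\Phi_J(\eta)-\Phi_J(\eta')\big].\tag{2}$$
*In particular, $\Phi_J$ is nonincreasing on $(0,1/(2L)]$.*

For one pair of step sizes, (2) gives a distance proportional to the square root of their difference. However, the increments of $\Phi_J$ telescope. For a typical neighboring pair, the distance is therefore proportional to the difference itself.

To make this precise, divide $\mathcal T$ into $2^i$ equal blocks of consecutive budgets, and let $[t]_i$ be the largest budget in the block of $t$. If $2^i>H/2$, put $[t]_i=t$. Let $\tau$ be uniform on $\mathcal T$ and independent of everything else. Expectations of quantities involving $\tau$ include the average over $\tau$.

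**Definition 3.2.** For random paths $x$ and $y$, put $u_j=y_j-x_j$ and $d_j=\nabla G_j(y_j)-\nabla G_j(x_j)$, and define
$$\mathsf D(x,y):=\max_{j\le H}\|u_j\|_4+\Big\|\Big(\frac hL\sum_{j<H}|d_j|^2\Big)^{1/2}\Big\|_4+\Big(\frac h{L^3}\sum_{j<H}E|d_j|^4\Big)^{1/4}.$$

Each of the three terms satisfies the triangle inequality.

**Proposition 3.3.** *For every $i\ge0$,*
$$\mathsf D\big(x^\tau,x^{[\tau]_i}\big)+\|X(\tau)-X([\tau]_i)\|_4\le C2^{-3i/4},\tag{3}$$
$$\operatorname{avg}_t\big(E|V(t)-V([t]_i)|\big)^2\le CLh\,4^{-i}.\tag{4}$$

By (4), a grid of order $L^{1/2}H^{1/4}$ budgets resolves the plot to a fixed fraction of $h$.

## 4. EXPECTATIONS

### 4.1. Smooth Problems with Common Random Numbers

We execute one run exactly and arrange approximate runs in a binary tree below it. Each run borrows the search direction of its parent and only occasionally pays for a correction.

Fix $\kappa\ge1$. Let $I$ be the least integer with $2^I\ge\kappa(hL)^{-2/3}$, and put
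$$q_i:=\min\{1,\;A(\kappa2^{-i})^{5/4}\},$$
where $A\ge 1$ is a sufficiently large universal constant. Let $B^i_j$ be independent Bernoulli$(q_i)$ variables.

For each $0\le i\le I$ and each budget $t$ with $t=[t]_i$, start a path at $x_0$ and set
$$y^{i,t}_{j+1}=y^{i,t}_j-t^{-1/2}\,\Gamma^{i,t}_j,\qquad 0\le j<H.$$
At the root, $\Gamma_j^{0,H}=\nabla G_j(y_j^{0,H})$. For $i\ge1$ and $t'=[t]_{i-1}$,
$$\Gamma_j^{i,t}=\Gamma_j^{i-1,t'}+\frac{B_j^i}{q_i}\Big[\nabla G_j(y_j^{i,t})-\nabla G_j(y_j^{i-1,t'})\Big].\tag{5}$$
The bracket is simulated only when $B^i_j=1$. We call this procedure a *sweep*. Let $Y^i(t)$ be the average of the first $[t]_i$ iterates of $y^{i,[t]_i}$.

**Theorem 4.1.** *Assume A1–A3. A sweep uses at most $C\kappa H$ replications in expectation, and*
$$\|Y^i(\tau)-X(\tau)\|_4\le C2^{-3i/4},\qquad 0\le i\le I.\tag{6}$$
*If $\kappa\ge L^{4/3}$, then also*
$$\|g(Y^I(\tau))-V(\tau)\|_2\le ChL\kappa^{-3/4}.\tag{7}$$

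*Proof Sketch.* Each direction in (5) is conditionally unbiased. Its variance is governed by differences of gradients between neighboring runs, and these appear on the left side of (2). The added noise feeds back into those differences, but the feedback is a contraction when $A$ is large. □

Thus, for fixed $L$, the effort of a bounded number of runs reproduces the outputs across the budgets, to any fixed fraction of $h$ in objective value. The outputs must still be assessed. Doing so separately would take order $H$ replications for each one, so the assessment must be shared as well.

**Theorem 4.2.**
$$H\epsilon^{-2}\le T_{\rm crn}(L)\le CL^{4/3}H\epsilon^{-2}.$$

*Proof Sketch.* Assess the differences $g(Y^i)-g(Y^{i-1})$ with common random numbers. Reduce the bias in (7) by a multilevel combination of sweeps with $\kappa=2^rL^{4/3}$. □

For fixed $L$, the whole plot therefore has the same worst-case order of cost as its last point.

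### 4.2. Smooth Problems with Independent Replications

The correction in (5) evaluates one sample function at two points. Without that ability, the exponent of $H$ changes.

**Theorem 4.3.**
$$cL^{1/2}H^{5/4}\epsilon^{-2}\le T_{\rm ind}(L)\le CL^{1/2}H^{5/4}\epsilon^{-3}.$$
*The lower bound holds with additive isotropic Gaussian gradient noise, in dimension $O(L\sqrt H)$.*

*Proof Sketch.* The upper bound treats the grid in (4) one point at a time. For the lower bound, high-dimensional noise makes the norm of the iterate record the step size, so different budgets travel through disjoint thin regions. There are order $L^{1/2}H^{1/4}$ regions, each containing a weak drift of unknown sign. The objective is steep in the direction of this drift near the averaged solution, although no iterate visits the steep part. Each sign therefore changes the plot visibly, yet takes order $H\epsilon^{-2}$ replications to learn. □

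### 4.3. Nonsmooth Problems

Without A3, charging each budget separately is optimal in order.

**Theorem 4.4.**
$$cH^2\epsilon^{-2}\le T_{\rm crn}(\infty)\le T_{\rm ind}(\infty)\le CH^2\epsilon^{-2}.$$

*Proof Sketch.* The length of the first step sends the run into a family of hidden chains reserved for its budget. A bit located far along each chain determines the value of the output. Reading one bit takes order $H$ replications, and each of the $H/2$ budgets requires order $\epsilon^{-2}$ bits. □

## 5. DISTRIBUTION FUNCTION AND QUANTILES

Let $F_t$ be the distribution function of $V(t)$. The Wasserstein distance
$$W(\hat F,F):=\int|\hat F(r)-F(r)|\,dr=\int_0^1|\hat F^{-1}(p)-F^{-1}(p)|\,dp$$
measures the error in the distribution function and in the quantiles simultaneously.

**Corollary 5.1.** *Replace the risk (1) by $H\operatorname{avg}_tE\,W(\hat F_t,F_t)^2$, and fix $L$ and $\epsilon$. As $H\to\infty$, the least effort is $\Theta(H)$ on $\mathcal P_L$ with common random numbers, $\Theta(H^{5/4})$ on $\mathcal P_L$ with independent replications, and $\Theta(H^2)$ on $\mathcal P_\infty$ under either sampling scheme.*

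## 6. SUMMARY

A budget-dependent step size does not by itself prevent the reuse of sample paths. For robust stochastic approximation on convex problems, the optimal exponent of $H$ in the cost of the performance plot is $1$, $5/4$ or $2$, according to the smoothness of the problem and the availability of common random numbers.

Some questions are not settled here. Theorem 4.3 leaves a factor $1/\epsilon$ between its bounds, and we do not claim that the factor $L^{4/3}$ in Theorem 4.2 is sharp. The upper bounds for smooth problems concern the sum of the mean squared errors, not their maximum. The lower bounds in Theorems 4.3 and 4.4 use dimensions that grow with $H$. Finally, a sweep maintains $O(\kappa H^{1/3})$ paths, so its saving is most relevant when replications are much more expensive than vector arithmetic.

## REFERENCES

ECKMAN, D. J., HENDERSON, S. G., AND SHASHAANI, S. 2023. Diagnostic tools for evaluating and comparing simulation-optimization algorithms. *INFORMS J. Comput. 35*, 350–367.

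FRIKHA, N. 2016. Multi-level stochastic approximation algorithms. *Ann. Appl. Probab. 26*, 933–985.

GILES, M. B. 2008. Multilevel Monte Carlo path simulation. *Oper. Res. 56*, 607–617.

GUO, E. A. AND HENDERSON, S. G. Optimal budget allocation in the evaluation of simulation-optimization algorithms. Manuscript, Cornell University.

HÄGELE, A., BAKOUCH, E., KOSSON, A., BEN ALLAL, L., VON WERRA, L., AND JAGGI, M. 2024. Scaling laws and compute-optimal training beyond fixed training durations. In *NeurIPS*.

HARDT, M., RECHT, B., AND SINGER, Y. 2016. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*.

HARVEY, N. J. A., LIAW, C., PLAN, Y., AND RANDHAWA, S. 2019. Tight analyses for non-smooth stochastic gradient descent. In *COLT*.

HEINRICH, S. 2001. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*. Springer, 58–67.

JOHNSON, R. AND ZHANG, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*.

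MENG, H., CHEN, N., AND GAO, X. 2026. Design experiments to compare multi-armed bandit algorithms. arXiv:2603.05919.

NEMIROVSKI, A., JUDITSKY, A., LAN, G., AND SHAPIRO, A. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim. 19*, 1574–1609.

NEMIROVSKI, A. AND YUDIN, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

NESTEROV, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

PAING, A. AND JACOT, A. 2026. Convex optimization is free when accuracy is expensive. arXiv:2609.35418.

RHEE, C.-H. AND GLYNN, P. W. 2015. Unbiased estimation with square root convergence for SDE models. *Oper. Res. 63*, 1026–1043.

ROCKAFELLAR, R. T. AND WETS, R. J.-B. 1998. *Variational Analysis*. Springer.

TSYBAKOV, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

WOODWORTH, B. AND SREBRO, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NIPS*.

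## A. PROOFS

If $f$ is convex with an $L$-Lipschitz gradient, then [Nesterov 2004, Theorem 2.1.5]
$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge L^{-1}|\nabla f(y)-\nabla f(x)|^2,\tag{8}$$
and $|\nabla f|^2\le2L(f-\inf f)$. Hence gradient steps of size at most $2/L$ are nonexpansive, and under A3
$$\Big|\sqrt{g(y)-g^*}-\sqrt{g(x)-g^*}\Big|\le\sqrt{L/2}\,|y-x|.\tag{9}$$
Conditions A1–A2 give
$$E\big(G(y,\xi)-G(x,\xi)\big)^2\le|y-x|^2,\qquad \operatorname{Var}G(x,\xi)\le(1+|x-x_0|)^2.\tag{10}$$

The lower bounds use the following form of Assouad's lemma; see Tsybakov [2009].

**Lemma A.1.** *For each $b\in\{\pm1\}^N$, let $Q_b$ be a law for the data and let $\mu_b$ be a function on $\mathcal T$. Write $b^k$ for $b$ with its $k$th sign reversed. Let $\mathcal T^1,\dots,\mathcal T^N$ be disjoint subsets of $\mathcal T$, each of size at least $H/(20N)$. Suppose that, for every $b$,*
$$|\mu_b(t)-\mu_{b^k}(t)|\ge\delta h\quad(t\in\mathcal T^k,\ k\le N),\qquad \sum_k\mathrm{KL}(Q_b\|Q_{b^k})\le N/2 .$$
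*Then every estimator has risk (1), averaged over $b$, at least $\delta^2/80$.*

PROOF. For $t\in\mathcal T^k$, the mean squared errors under $b$ and $b^k$ sum to at least $\frac12\delta^2h^2(1-\mathrm{TV}(Q_b,Q_{b^k}))$. By the inequalities of Pinsker and Jensen, these total variation distances average at most $1/2$ over $k$. Sum over $t$ and average over $b$. □

PROOF OF LEMMA 2.2. Let $r_j=|x_j-x^*|$. Write
$$\sum_{j<J}\big(G_j(x_j)-G_j(x^*)\big)=U_J+S_J,$$
where $U_J=\sum_{j<J}(g(x_j)-g^*)\ge0$ and $S$ is a martingale. Expanding $r_{j+1}^2$ and using convexity gives
$$r_J^2+2\eta U_J\le1+\eta^2\sum_{j<J}M_j^2-2\eta S_J.\tag{11}$$
Taking expectations shows that $Er_J^2\le3$. By (10) and Doob's inequality, $\|\max_{J\le H}|S_J|\|_2\le2\sqrt{3H}$. The maximum over $J\le H$ of the right side of (11) thus has $L^2$ norm at most $C$. This proves the first two bounds. The last follows from $0\le V(t)-g^*\le U_t/t$. □

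PROOF OF PROPOSITION 2.3. Use the nested estimator of Guo and Henderson, with $n$ runs and $H$ replications at each output. It is unbiased and costs at most $2nH$. By Lemma 2.2 and (10), its variance is at most $C/(nH)$. Take $n=\lceil C\epsilon^{-2}\rceil$.

For the lower bound, let $G(x,\xi)=\vartheta+\xi$ with $\xi$ standard normal, so that $\mu(t)=\vartheta$. The minimax mean squared error for a normal mean from $T$ observations is $1/T$. For the whole plot, apply this to $\operatorname{avg}_t\hat\mu(t)$. □

PROOF OF LEMMA 3.1. Write $x=x(\eta)$ and $y=x(\eta')$. Then
$$u_{j+1}=u_j-\eta d_j-(\eta'-\eta)\nabla G_j(y_j),$$
so that
$$|u_{j+1}|^2\le|u_j|^2-2\eta\langle d_j,u_j\rangle+2\eta^2|d_j|^2-2(\eta'-\eta)\langle\nabla G_j(y_j),u_j\rangle+2(\eta'-\eta)^2M_j^2 .$$
By (8) and $\eta L\le1/2$, the second and third terms sum to at most $-(\eta/L)|d_j|^2$. By convexity, $-\langle\nabla G_j(y_j),u_j\rangle\le G_j(x_j)-G_j(y_j)$. Summing over $j<J$ gives (2). □

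PROOF OF PROPOSITION 3.3. We may assume $2^i\le H/2$. Put $\Delta=2^{-i}$ and
$$\Omega:=h\max_{J\le H}\big[\Phi_J(h)-\Phi_J(\sqrt2h)\big].$$
Lemma 2.2 and A1 give $\|\Omega\|_2\le C$.

For the paths $x^\tau$ and $x^{[\tau]_i}$, let $Z_J=|u_J|^2+(h/L)\sum_{j<J}|d_j|^2$. Their step sizes differ by at most $h\Delta$. By Lemma 3.1, $Z_J$ is at most $2h\Delta$ times the decrease of $\Phi_J$ across the step sizes in the block of $\tau$. These decreases sum to at most $\Omega/h$, and each block has probability $\Delta$. Hence
$$Z_J\le2\Delta\Omega,\qquad E[Z_J\mid\xi_0,\xi_1,\dots]\le2\Delta^2\Omega .$$
It follows that $EZ_J\le C\Delta^2$ and $EZ_J^2\le C\Delta^3$. Since $|d_j|\le L|u_j|$, we also have
$$\frac h{L^3}\sum_j|d_j|^4\le Z_H\max_j|u_j|^2\le2\Delta\Omega Z_H,$$
whose expectation is at most $C\Delta^3$. This bounds $\mathsf D$.

Next,
$$|X(\tau)-X([\tau]_i)|\le\frac2H\sum_{j<H}|u_j|+2\Delta\max_{j\le H}\big|x_j^{[\tau]_i}-x^*\big| .$$
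The right side has $L^4$ norm at most $C\Delta^{3/4}$ and $L^2$ norm at most $C\Delta$. The first estimate completes (3). By (9), Lemma 2.2 and the Cauchy–Schwarz inequality,
$$E|V(t)-V([t]_i)|\le C\sqrt{Lh}\,\|X(t)-X([t]_i)\|_2 .$$
Squaring and averaging, the second estimate gives (4). □

PROOF OF THEOREM 4.1. The expected cost is at most $H(1+2\sum_i2^iq_i)\le C\kappa H$.

Write $y^i=y^{i,[\tau]_i}$ and $e_i=\mathsf D(y^i,x^{[\tau]_i})$, so that $e_0=0$. All $e_i$ are finite, because each direction at step $j$ is bounded by a deterministic multiple of $M_j$. By (5), the direction used by $y^i$ is $\nabla G_j(y^i_j)+N^i_j$, where
$$N^i_j=\sum_{k=1}^i\Big(\frac{B_j^k}{q_k}-1\Big)\delta_j^k,\qquad\delta_j^k=\nabla G_j(y_j^k)-\nabla G_j(y_j^{k-1}).$$
Use the filtration generated at time $j$ by $\tau$, all the $\xi$'s, and the Bernoulli variables of earlier steps. Then $\delta^k_j$ is known at time $j$, and $N^i_j$ has conditional mean zero.

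*Step 1: the effect of the added noise.* Fix $i$. Put $\eta=[\tau]_i^{-1/2}$ and $v_j=y^i_j-x_j^{[\tau]_i}$, and let $a_j$ be the corresponding difference of the gradients of $G_j$. Then $v_{j+1}=v_j-\eta a_j-\eta N^i_j$, and (8) gives
$$|v_j-\eta a_j|^2\le|v_j|^2-(h/L)|a_j|^2 .$$
Define
$$Z=\max_{J\le H}\Big(|v_J|^2+\frac hL\sum_{j<J}|a_j|^2\Big),\qquad Q=\eta^2\sum_{j<H}|N^i_j|^2,\qquad S_J=\eta\sum_{j<J}\langle N^i_j,v_j-\eta a_j\rangle .$$
Expanding $|v_{j+1}|^2$ shows that $Z\le Q+2\max_J|S_J|$. The martingale $S$ satisfies $ES_H^2\le E[ZQ]$. By Doob's inequality,
$$\|Z\|_2\le\|Q\|_2+4\sqrt{\|Z\|_2\|Q\|_2},$$
and so $\|Z\|_2\le18\|Q\|_2$. Each of the three terms of $e_i$ is at most $\|Z\|_2^{1/2}$; for the third, use $|a_j|\le L|v_j|$. Minkowski's inequality now gives
$$e_i\le C_1\sum_{k\le i}\|Q_k\|_2^{1/2},\qquad Q_k:=h^2\sum_{j<H}\Big(\frac{B_j^k}{q_k}-1\Big)^2|\delta_j^k|^2,\tag{12}$$
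where $C_1\ge1$ is universal and does not depend on $A$.

*Step 2: the size of the added noise.* If $q_k=1$, then $Q_k=0$. The remaining sums run over $k\le I$ with $q_k<1$, which implies $2^k>\kappa$. Put
$$\theta_k:=(hL/q_k)^{1/2}=A^{-1/2}(hL)^{1/2}(2^k/\kappa)^{5/8}.$$
Since $2^I\le2\kappa(hL)^{-2/3}$, the sum of the $\theta_k$ is at most $5A^{-1/2}(hL)^{1/12}$. Choose $A$ so that $C_1\sum_k\theta_k\le1/4$.

The second and fourth moments of $B^k_j/q_k-1$ are at most $q_k^{-1}$ and $q_k^{-3}$. Splitting $Q_k$ into its compensator and a martingale, and using $\theta_k\le1$, we obtain
$$\|Q_k\|_2\le\theta_k^2\Big\|\frac hL\sum_j|\delta_j^k|^2\Big\|_2+\theta_k^3\Big(\frac h{L^3}\sum_jE|\delta^k_j|^4\Big)^{1/2}\le\theta_k^2\,\mathsf D(y^k,y^{k-1})^2 .$$

*Step 3: closing the recursion.* Let $e=\max_{i\le I}e_i$. By (3) and the triangle inequality, $\mathsf D(y^k,y^{k-1})\le2e+C2^{-3k/4}$. Thus (12) gives $e\le e/2+C\sum_k\theta_k2^{-3k/4}$, whence
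$$e\le C(hL)^{1/2}\kappa^{-5/8}\sum_{2^k>\kappa}2^{-k/8}\le C(hL)^{1/2}\kappa^{-3/4}\le C2^{-3I/4}.$$
Since $\|Y^i(\tau)-X([\tau]_i)\|_4\le2e$, (6) follows from (3).

Finally, (9) implies
$$|g(y)-g(x)|\le\sqrt{2L(g(x)-g^*)}\,|y-x|+\tfrac L2|y-x|^2 .$$
Take $x=X(\tau)$ and $y=Y^I(\tau)$, for which $\|y-x\|_4\le C(hL)^{1/2}\kappa^{-3/4}$. By Hölder's inequality and Lemma 2.2, the right side has $L^2$ norm at most $Ch(L\kappa^{-3/4}+L^2\kappa^{-3/2})$. This proves (7). □

PROOF OF THEOREM 4.2. The lower bound is in Proposition 2.3. For the upper bound, let $Y_r(t)$ be the output $Y^I(t)$ of a sweep with $\kappa_r=2^rL^{4/3}$. Theorem 4.1 gives
$$\|Y_r(\tau)-X(\tau)\|_2\le C\sqrt h\,2^{-3r/4},\qquad\|g(Y_r(\tau))-V(\tau)\|_2\le Ch2^{-3r/4}.\tag{13}$$
A sweep has at most $2^I\le2\kappa H^{1/3}$ distinct outputs.

*Assessing one sweep.* Write
$$g(Y^I(t))=g(X(H))+\sum_{i=1}^I\big[g(Y^i(t))-g(Y^{i-1}(t))\big].$$
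Estimate the first term with $H$ fresh replications. At level $i$ there are at most $2^i$ distinct differences. Estimate each with $m_i=\lceil H2^{-5i/4}\rceil$ fresh pairs of replications, using common random numbers within each pair.

This costs at most $C(H+2^I)\le C\kappa H$. The resulting estimate of $g(Y^I(t))$ is conditionally unbiased. By (6) and (10), its mean squared error, averaged over $t$, is at most
$$\frac CH+C\sum_i\frac{2^{-3i/2}}{m_i}\le Ch^2.\tag{14}$$
Let $Z_0(t)$ be this estimate for a sweep with parameter $\kappa_0$.

*Corrections.* For $r\ge1$, perform sweeps with parameters $\kappa_r$ and $\kappa_{r-1}$ on the same $\xi_0,\dots,\xi_{H-1}$. Let $Z_r(t)$ estimate $g(Y_r(t))-g(Y_{r-1}(t))$, using $\lceil\sqrt H\rceil$ fresh common-random-number pairs for each distinct difference. The expected cost is at most $C\kappa_rH$.

By (10), (13), (14) and Lemma 2.2,
$$\operatorname{avg}_t\operatorname{Var}Z_r(t)\le Ch^22^{-3r/2}\qquad(r\ge0).$$

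Let $R$ be the least integer with $2^{-3R/4}\le\epsilon$. Let $\hat\mu$ be the sum over $0\le r\le R$ of independent averages of $n_r=\lceil\epsilon^{-2}2^{-5r/4}\rceil$ copies of $Z_r$. Then $E\hat\mu(t)=Eg(Y_R(t))$, and the risk is at most
$$C2^{-3R/2}+C\sum_r2^{-3r/2}/n_r\le C\epsilon^2 .$$
The expected cost is at most $CL^{4/3}H\sum_r2^rn_r\le CL^{4/3}H\epsilon^{-2}$.

The cost depends only on the Bernoulli variables, which can be drawn before any simulation. Redraw them until the cost is at most twice its mean. This conditions on an event of probability at least $1/2$, so it at most doubles the risk. Rescaling $\epsilon$ by a constant completes the proof. □

PROOF OF THEOREM 4.3. For the upper bound, take the least $i$ with $2^i\ge CL^{1/2}H^{1/4}/\epsilon$. Estimate $\mu$ at the budgets $[t]_i$ by Proposition 2.3, and use each estimate throughout its block. By (4), a risk of $\epsilon^2$ is attained at cost $C2^iH\epsilon^{-2}$.

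For the lower bound, put $\Delta=\sqrt{h/L}$, so that $2h\le\Delta\le\sqrt h$. Let
$$N=\lfloor0.4/\Delta\rfloor,\qquad s_k=1+(k-\tfrac12)\Delta\quad(1\le k\le N),\qquad D=\lceil K\Delta^{-2}\rceil .$$
Here $K$ is a large universal constant, fixed at the end of Step 3. Until then, the constants $C$ do not depend on $K$. Let $\alpha>0$ be smaller than a suitable universal constant.

*Step 1: the problems.* Write $x=(z,a,w)\in\mathbb R^D\times\mathbb R\times\mathbb R$, and take $x_0=(z_0,1,0)$ with $|z_0|=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac13,\frac13]$ and has support in $(-\frac12,\frac12)$. Define
$$S(x)=\frac{|z|^2-a}{1-a},\qquad P_k(x)=\Delta\,w\,\chi\Big(\frac w\Delta\Big)\,\chi(a)\,\chi\Big(\frac{S(x)-s_k}\Delta\Big),$$
with $P_k=0$ when $|a|\ge\frac12$. The $P_k$ have disjoint supports inside $\{|x|\le2\}$, and
$$|P_k|\le C\Delta^2,\qquad|\nabla P_k|\le C\Delta,\qquad\|\nabla^2P_k\|_{\rm op}\le C .$$

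Fix a smooth $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta'=1$ on $[0.1,\infty)$ and $0\le\beta''\le20$. For $b\in\{\pm1\}^N$, put
$$f_b(x)=100h\Big[\frac{|z|^2}2+a^2+\frac{w^2}2-\alpha\sum_kb_kP_k(x)\Big]+h\,\beta\Big(1.3+\frac w{10\Delta}-\sqrt{1+|z|^2}\Big).\tag{15}$$
The Hessian of the bracket has eigenvalues in $[\frac12,3]$. That of the last term has eigenvalues in $[-h,\,20h+L/5]$. Hence $f_b$ is convex with an $L$-Lipschitz gradient. Comparison with $f_b(0)\le h$ places its minimizer in the unit ball. On $\mathcal B=\{|x|\le3\}$ we have $|\nabla f_b|\le Ch+h/(10\Delta)<h/\Delta$.

To make the function globally Lipschitz, let
$$g_b(x)=\min_y\{f_b(y)+(h/\Delta)|x-y|\}.$$
This function is convex and $(h/\Delta)$-Lipschitz, and it equals $f_b$ on $\mathcal B$. A closed proper convex function has an $L$-Lipschitz gradient exactly when its conjugate is $1/L$-strongly convex [Rockafellar and Wets 1998, Proposition 12.60]. The conjugate of $g_b$ is that of $f_b$ restricted to a ball, so $\nabla g_b$ is $L$-Lipschitz.

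We claim that, everywhere,
$$g_b-g_{b^k}=-200h\alpha b_kP_k.\tag{16}$$
This is clear on $\mathcal B$. For $x\notin\mathcal B$, the minimizing $y$ either equals $x$ or satisfies $|\nabla f_b(y)|=h/\Delta$, so $y\notin\mathcal B$. Near $y$ the functions $f_b$ and $f_{b^k}$ agree. Thus $y$ is a local, and hence global, minimizer for $b^k$ too.

Finally, set
$$G(x,\xi)=g_b(x)+\langle\zeta,x-x_0\rangle+\zeta',$$
where $\zeta'$ is standard normal and $\zeta$ has $D+2$ coordinates distributed as $\mathcal N(0,200/D)$, all independent. Then A3 holds, and A1–A2 hold with universal constants.

*Step 2: the run.* Let $\mathcal T^k$ consist of the budgets $t$ for which $s:=\sqrt{H/t}$ satisfies $|s-s_k|\le\Delta/4$. These sets are disjoint, and each has at least $H\Delta/4\ge H/(20N)$ elements.

Fix $t\in\mathcal T^k$. Put $\eta=sh$, $\theta=100h\eta$ and $r_j=(1-2\theta)^j$, and note that $70\le t\theta\le100$. Consider the linear recursion started at $x_0$,
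$$z^0_{j+1}=(1-\theta)z_j^0-\eta\zeta^z_j,\qquad a^0_{j+1}=(1-2\theta)a^0_j-\eta\zeta^a_j,\qquad w^0_{j+1}=(1-\theta)w_j^0-\eta\zeta^w_j .$$
For $j\le t$,
$$E|z_j^0|^2=(1-\theta)^{2j}+\frac{2s}{2-\theta}\big(1-(1-\theta)^{2j}\big)=r_j+s(1-r_j)+O(1/H).$$

Bars will denote averages over $0\le j<t$. Let $\mathcal E$ be the event that $|\bar z^0|\le\frac13$ and that, for all $j\le t$,
$$\max\Big\{|a_j^0-r_j|,\ |w_j^0|,\ \big||z_j^0|^2-r_j-s(1-r_j)\big|\Big\}\le\frac\Delta{1000}.$$
The sequences
$$(1-2\theta)^{-j}(a_j^0-r_j),\qquad(1-\theta)^{-j}w_j^0,\qquad(1-\theta)^{-2j}\big(|z_j^0|^2-E|z_j^0|^2\big)$$
are martingales with variance at most $C/D$ at time $t$. The vector $\bar z^0$ is isotropic Gaussian. Its mean has norm at most $1/(t\theta)\le1/70$, and its total variance is at most $200/(t\theta)^2<0.05$. The inequalities of Doob and Chebyshev therefore give $P(\mathcal E^c)\le C/K$.

We show by induction that on $\mathcal E$, for every $b$, the actual iterates satisfy
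$$z_j=z_j^0,\qquad|a_j-a_j^0|\le\Delta/1000,\qquad|w_j-w_j^0|\le\alpha\Delta.\tag{17}$$
Assume (17) at time $j$. Then $|a_j-r_j|$ and $|w_j|$ are at most $\Delta/500$, and $0.99\le|z_j|^2\le1.42$. So $x_j$ is interior to $\mathcal B$, and the argument of $\beta$ in (15) is negative.

If $|a_j|<\frac12$, then $|S(x_j)-s|\le\Delta/250$, and hence $|S(x_j)-s_k|<\Delta/3$. In all cases, the sum in (15) therefore equals $b_k\Delta w\chi(a)$ near $x_j$. The update of $z$ is thus the linear one. The update of $a$ differs from the linear one by at most $C\theta\alpha\Delta^2$, and
$$w_{j+1}=(1-\theta)w_j+\theta\alpha\Delta b_k\chi(a_j)-\eta\zeta_j^w.\tag{18}$$
This gives (17) at time $j+1$.

*Step 3: separation of the means.* Let $b^+$ and $b^-$ differ only in that $b^\pm_k=\pm1$, and drive both runs with the same noise. By nonexpansiveness and (16), on every realization,
$$|X^+-X^-|\le t\eta\cdot Ch\alpha\Delta\le C\alpha\Delta .$$
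Since $g_b$ is $(h/\Delta)$-Lipschitz, it follows with (16) that $|V^+-V^-|\le C\alpha h$.

On $\mathcal E$, subtract the two versions of (18) and sum over $j<t$. We have $\chi(a_j^\pm)=1$ for $j\ge1/\theta$, and $|w_t^+-w_t^-|\le2\alpha\Delta$. Therefore
$$\bar w^+-\bar w^-\ge2\alpha\Delta\Big(1-\frac3{t\theta}\Big)\ge\alpha\Delta .$$
The outputs $X^\pm$ lie in $\mathcal B$ and share the component $\bar z^0$. As $|\bar z^0|\le\frac13$, the argument of $\beta$ exceeds $0.1$ at both. The last term of (15) thus contributes at least $\alpha h/10$ to $V^+-V^-$. The rest contributes at most $C\alpha h\Delta$ in absolute value. Consequently
$$\mu_{b^+}(t)-\mu_{b^-}(t)\ge\alpha h\Big(\frac1{10}-C\Delta-\frac CK\Big)\ge\frac{\alpha h}{20},$$
once $K$ and $H_0$ are large enough.

*Step 4: information.* A replication at $x$ is equivalent to observing
$$\nabla g_b(x)+\zeta\qquad\text{and}\qquad g_b(x)-\langle\nabla g_b(x),x-x_0\rangle+\zeta'.$$
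By (16), its laws under $b$ and $b^k$ agree unless $x$ lies in the support of $P_k$. In that case their divergence is at most $C(h\alpha\Delta)^2D\le C\alpha^2/H$. The supports are disjoint, so the chain rule gives, for any adaptive evaluator,
$$\sum_k\mathrm{KL}(Q_b\|Q_{b^k})\le CT\alpha^2/H .$$
By Lemma A.1, the risk is at least $c\alpha^2$ whenever $T\le cNH/\alpha^2$. Take $\alpha$ to be a large constant multiple of $\epsilon$, and note that $N\ge cL^{1/2}H^{1/4}$. □

PROOF OF THEOREM 4.4. The upper bound follows by applying Proposition 2.3 to each budget. We turn to the lower bound.

*Step 1: the problems.* Let $x_0=0$, $\eta_t=t^{-1/2}$ and $J=H/8$, and fix a unit vector $e$. Let $\xi$ be uniform on $\{1,\dots,K\}$, where $K$ is a large integer. For each $t\in\mathcal T$ and $i\le K$, take a bit $\omega_{t,i}$ and a chain of vectors $v_{t,i,1},\dots,v_{t,i,H}$. All these vectors are drawn independently and uniformly from the unit sphere of $e^\perp$.

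Let $G(x,\xi)$ be the maximum of the following pieces, with ties broken in a fixed order.

— The fixed pieces $h/40$, $\ 4|x|-8$ and $h/2-\langle e,x\rangle$.

— The entrances $\langle v_{t,\xi,1},x\rangle+(2\eta_t\langle e,x\rangle-\eta_t^2)/(20h)$, for all $t\in\mathcal T$.

— The links $\langle v_{t,i,j}-\frac12v_{t,i,j-1},x\rangle$, for all $t$, $i$ and $2\le j\le H$.

— The flags $-\frac13\langle v_{t,i,J},x\rangle$, for all $(t,i)$ with $\omega_{t,i}=1$.

Each $G(\cdot,\xi)$ is convex and $4$-Lipschitz, equals $h/2$ at $0$, and is minimized at $he/2$. Thus A1–A2 hold with universal constants. Below, $o(1)$ denotes convergence to zero in probability as $d\to\infty$, with $H$, $K$ and $T$ fixed. Inner products between distinct chain vectors are $o(1)$.

*Step 2: the run.* With budget $t$, the first step gives $x_1=\eta_te$. At this point the entrance for $t'$ has value $(\eta_t^2-(\eta_t-\eta_{t'})^2)/(20h)$, so the entrance for $t$ is the unique active piece.

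Write $v_j=v_{t,\xi_1,j}$ and $a_t=\eta_t-\eta_t^2/(10h)\in[0.9h,\sqrt2h]$. With probability tending to one, induction gives
$$x_j=a_te-\eta_tv_{j-1}-\frac{\eta_t}2\sum_{k=1}^{j-2}v_k,\qquad2\le j\le t .$$
Indeed, at this point link $j$ of the current chain has value $\eta_t/2+o(1)$, while every other piece is at most $\eta_t/3+o(1)$.

It follows that $\langle v_k,X(t)\rangle=-\eta_t(t-k)/(2t)+o(1)$ for $k\le t-2$. At $X(t)$, the flag of the current chain, if present, has value $u_t'+o(1)$, where
$$u'_t=\frac{\eta_t(t-J)}{6t}\ge\frac h8 .$$
Other flags are $o(1)$, links are at most $\eta_t/(2t)+o(1)$, and all remaining pieces are at most $h/10+o(1)$. Hence
$$\mu(t)=u_t+(u_t'-u_t)\frac1K\sum_{i\le K}\omega_{t,i}+o(1),\tag{19}$$
where $u_t\le h/10$ depends on neither the bits nor the vectors.

*Step 3: the cost of reading a bit.* We strengthen the evaluator by disclosing all first vectors $v_{t,i,1}$ and the values of $\xi$. After each replication we also disclose the label of the active piece and the vectors in it.

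Condition on the evaluator's randomness and the $\xi$'s. For a fixed sequence of labels, the next query is a function of the disclosed vectors, and so is independent of the others. The number of label sequences of length at most $T$ does not depend on $d$. By Chebyshev's inequality and a union bound, with probability tending to one, every query with $|x|\le5$ satisfies $|\langle v,x\rangle|<h/100$ for every vector $v$ not yet disclosed.

On this event, a link or flag made only of undisclosed vectors is never active. It is below $h/40$ when $|x|\le5$, and below $4|x|-8$ otherwise. The disclosed vectors of each chain therefore form an initial segment, and one replication extends at most one segment by one vector. Moreover, $\omega_{t,i}$ cannot affect an answer before $v_{t,i,J}$ is disclosed.

Thus, with probability tending to one, the evaluator agrees with a procedure that generates the vectors itself and adaptively reads at most $T/(J-1)$ bits.

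*Step 4: information.* For $b\in\{\pm1\}^{\mathcal T}$ and $\alpha\le\frac14$, let the $\omega_{t,i}$ be independent Bernoulli$(\frac12+\alpha b_t)$ variables. Put
$$\mu_b(t)=u_t+(u_t'-u_t)(\tfrac12+\alpha b_t).$$
For the procedure that reads bits, the divergences in Lemma A.1 sum to at most $C\alpha^2T/H$. Apply that lemma with $N=H/2$ and $\delta=\alpha/20$. If $T\le cH^2/\alpha^2$, the average risk for estimating $\mu_b$ is at least $c\alpha^2$.

By Lemma 2.2, estimates may be restricted to $[0,Ch]$ without increasing the risk, so the loss is bounded. Let $d\to\infty$ and then $K\to\infty$. By (19) and Step 3, the same lower bound holds for the worst-case risk of the evaluator. Take $\alpha$ to be a large constant multiple of $\epsilon$. □

PROOF OF COROLLARY 5.1. The mean of $\hat F_t$ is within $W(\hat F_t,F_t)$ of $\mu(t)$, so the lower bounds carry over.

For the upper bounds, we first generate, at the stated order of cost, a vector $(Z(t))_{t\in\mathcal T}$ whose marginal distribution functions $\tilde F_t$ satisfy
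$$\operatorname{avg}_tW(\tilde F_t,F_t)^2\le C\epsilon^2h^2,\qquad\operatorname{avg}_t\operatorname{Var}Z(t)\le Ch^2 .$$

— On $\mathcal P_\infty$, run each budget once and assess its output with $\lceil H\epsilon^{-2}\rceil$ replications.

— On $\mathcal P_L$ with independent replications, do this only on the grid used in the proof of Theorem 4.3, and apply (4).

— On $\mathcal P_L$ with common random numbers, use one sweep with $\kappa=(L/\epsilon)^{4/3}$. Average $\lceil\epsilon^{-2}\rceil$ repetitions of its assessment, and apply (7) and (14).

Let $\hat F_t$ be the empirical distribution function from $n$ independent copies of this vector, and let $\sigma_t^2=\operatorname{Var}Z(t)$. Splitting the integral that defines $W$ at distance $\rho$ from $EZ(t)$ gives
$$\|W(\hat F_t,\tilde F_t)\|_2\le\frac\rho{\sqrt n}+\frac{\sigma_t}{\sqrt n}+\frac{2\sigma_t^2}\rho .$$
With $\rho=\sigma_tn^{1/4}$, this is at most $4\sigma_tn^{-1/4}$. Take $n=\lceil\epsilon^{-4}\rceil$, which does not depend on $H$, and rescale $\epsilon$ by a constant. □
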